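\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Reflected UAS: A Short Proof of Deterministic Stability\\
Under Subcritical Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reflected UAS is a softmax routing rule for parallel servers of different
speeds. Subedi proved that, under subcritical load, its reflected ODE has a
unique equilibrium, determined by a scalar equation, and that every trajectory
converges to it. We give a short proof for the same parameter range. The
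Lyapunov function is a weighted squared distance to the equilibrium, and one
algebraic identity writes its dissipation as a sum of nonnegative terms. No
potential, convexity, coercivity estimate, or invariance principle is needed,
and uniqueness follows from convergence. Under the same load condition, the
identity also gives an exponential rate on bounded sets of initial states and
a Foster--Lyapunov inequality for the queue-length Markov chain.
\end{abstract}

\section{Introduction}

Softmax routing sends more work to shorter queues, and so corrects imbalances
between servers. It does not react when all scaled queue lengths grow by the
same amount. In that direction the system is restored only by spare service
capacity. A stability proof has to combine these two effects, and has to do so
at the boundary of the orthant, where the equilibrium lies.

For Reflected UAS under subcritical load, Subedi
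\citep[Theorems~3.3 and~3.7]{Subedi2026} computed the equilibrium of the
reflected ODE and proved that it attracts every trajectory. That proof first
obtains uniqueness from strict monotonicity in a scalar equation. It then
writes the drift as a scaled gradient of a log-sum-exp potential, shows that
the potential is convex and coercive, and derives a descent identity for the
reflected dynamics. The descent rate is discontinuous at the boundary, and the
proof ends with an argument about accumulation points, with reference to
nonlinear semigroup theory \citep{Brezis1973,Bruck1975}. Paganini and
Goldsztajn \citep[Theorem~4]{PaganiniGoldsztajn2025} treat a related soft-min
model with a similar potential and a LaSalle-type argument. Monotone routing in
flow networks has also been studied by \(\ell_1\) contraction
\citep{ComoLovisariSavla2013}.

We replace the potential and its analysis by one identity. We check that
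Subedi's formula gives an equilibrium \(q^*\), and differentiate a weighted
squared distance to \(q^*\) along the drift. The result is minus the sum of two
nonnegative quantities, one for each effect above. The routing term vanishes
only if all scaled deviations from \(q^*\) are equal. The capacity term
vanishes only if one of them is zero. The distance therefore decreases strictly
away from \(q^*\), and reflection can only speed up the decrease. Convergence
follows, and with it the uniqueness of both the equilibrium and the root of the
scalar equation.

The ingredients have earlier sources. The equilibrium formula is from
\citep{Subedi2026}, as are the weights in the distance, which appear there in
an uncentered quadratic for the continuous-time Markov chain (CTMC). Squared
distance is the classical Lyapunov function for projected dynamical systems
\citep{NagurneyZhang1996}, and its link with Minty variational inequalities is
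studied in \citep{PappalardoPassacantando2002}. The usual strict-monotonicity
criterion does not apply here, because softmax is monotone but not strictly so
\citep[Proposition~3]{GaoPavel2017}. Our routing term is the Jeffreys
divergence \citep{Jeffreys1946}, in a form familiar from exponential families.
Spare capacity is used to remove the flat direction of softmax in the
uniqueness proof of \citep[Proposition~3]{PaganiniGoldsztajn2025}, by way of
the Hessian. The contribution of this note is to combine these ideas into a
direct proof that relies on none of the cited theorems.

Section~\ref{sec:model} fixes notation, and Section~\ref{sec:det} contains the
whole proof of the main theorem. Section~\ref{sec:further} draws two further
consequences from the identity. Section~\ref{sec:scope} discusses scope.

\section{Model and Main Question}
\label{sec:model}

There are \(N\) servers with rates \(\mu_i>0\) and one arrival stream of rate
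\(\lambda\). Throughout, the load is subcritical:
\[
0<\lambda<\Lambda:=\sum_{i=1}^N\mu_i .
\]

\subsection{Routing Law}

The parameters of the rule are \(\alpha>0\), \(\beta>0\),
\(\gamma\in\mathbb R\), and \(c\ge0\). In state \(q\in C:=\mathbb R_+^N\),
server \(i\) receives the fraction
\[
p_i(q):=\frac{w_i(q)}{W(q)},
\qquad
w_i(q):=\mu_i^\gamma e^{-\alpha(q_i+c)/\mu_i^\beta},
\qquad
W(q):=\sum_{j=1}^N w_j(q),
\]
of the arrivals. Setting
\(\theta_i:=\mu_i^{\gamma-1}e^{-\alpha c/\mu_i^\beta}\), we have
\(w_i(q)=\mu_i\theta_i e^{-\alpha q_i/\mu_i^\beta}\).

\subsection{Reflected Dynamics}

Write \(F_i(q):=\lambda p_i(q)-\mu_i\). A \emph{reflected trajectory} is a
continuous path \(q:[0,\infty)\to C\) such that, for each \(i\),
\begin{equation}
\label{eq:ode}
q_i(t)=q_i(0)+\int_0^tF_i(q(s))\,ds+y_i(t),
\qquad
\int_0^\infty q_i(s)\,dy_i(s)=0,
\end{equation}
with \(y_i\) nondecreasing and \(y_i(0)=0\). This covers every absolutely
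continuous solution of the clipped equation, in which \(\dot q_i=F_i\) when
\(q_i>0\) and \(\dot q_i=\max\{F_i,0\}\) when \(q_i=0\). An \emph{equilibrium}
is a point \(q\in C\) whose constant path is a reflected trajectory.
Equivalently, \(F_i(q)\le0\) and \(q_iF_i(q)=0\) for all \(i\). The question is
whether a single equilibrium attracts all reflected trajectories.

\section{Deterministic Reflected-ODE Theory}
\label{sec:det}

\subsection{Boundary Equilibrium}

The function
\[
G(K):=\sum_{i=1}^N\mu_i\min\{1,\theta_i/K\},\qquad K>0,
\]
is continuous, equals \(\Lambda\) for small \(K\), and tends to \(0\) as
\(K\to\infty\). So \(G(K)=\lambda\) has a root. Take any root \(K^*\) and put
\begin{equation}
\label{eq:qstar}
q_i^*:=\max\Bigl\{0,\frac{\mu_i^\beta}{\alpha}\log\frac{\theta_i}{K^*}\Bigr\},
\qquad
p_i^*:=p_i(q^*),
\qquad
\delta_i:=\mu_i-\lambda p_i^* .
\end{equation}
Thus \(\delta_i\) is the spare capacity of server \(i\) at \(q^*\), and
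\(\sum_i\delta_i=\Lambda-\lambda>0\).

\begin{proposition}
\label{prop:equilibrium}
Assume \(0<\lambda<\Lambda\). Then \(W(q^*)=\lambda K^*\), and \(q^*\) is an
equilibrium: \(\delta_i\ge0\) and \(\delta_iq_i^*=0\) for all \(i\).
\end{proposition}

\begin{proof}
Substitution gives \(w_i(q^*)=\mu_i\min\{K^*,\theta_i\}\), so
\(W(q^*)=K^*G(K^*)=\lambda K^*\). Hence
\(\lambda p_i^*=\mu_i\min\{1,\theta_i/K^*\}\). This is at most \(\mu_i\), and
it equals \(\mu_i\) when \(q_i^*>0\).
\end{proof}

\subsection{Dissipation Identity}

For \(q\in C\), define
\[
V(q):=\frac\alpha2\sum_{i=1}^N\frac{(q_i-q_i^*)^2}{\mu_i^\beta},
\qquad
x_i:=\partial_iV(q)=\frac{\alpha(q_i-q_i^*)}{\mu_i^\beta},
\qquad
\Phi(q):=-\sum_{i=1}^Nx_iF_i(q).
\]
The weights in \(V\) are chosen so that \(w_i(q)=w_i(q^*)e^{-x_i}\). With
\(m:=\log\bigl(W(q^*)/W(q)\bigr)\), this gives
\begin{equation}
\label{eq:tilt}
p_i(q)=p_i^*\,e^{-(x_i-m)} .
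\end{equation}
Let \(\psi(u):=u(1-e^{-u})\), which is zero at \(u=0\) and positive elsewhere.

\begin{proposition}
\label{prop:identity}
Assume \(0<\lambda<\Lambda\). For all \(q\in C\),
\begin{equation}
\label{eq:identity}
\Phi(q)=\sum_{i=1}^N\delta_ix_i+\lambda\sum_{i=1}^Np_i^*\,\psi(x_i-m).
\end{equation}
Every summand is nonnegative, and \(\Phi(q)>0\) unless \(q=q^*\).
\end{proposition}

\begin{proof}
We have \(-F_i(q)=\delta_i+\lambda(p_i^*-p_i(q))\) and
\(\sum_i(p_i^*-p_i(q))=0\). Therefore
\[
\Phi(q)=\sum_i\delta_ix_i+\lambda\sum_i(x_i-m)\bigl(p_i^*-p_i(q)\bigr),
\]
which is \eqref{eq:identity} by \eqref{eq:tilt}. If \(\delta_i>0\), then
\(q_i^*=0\) and so \(x_i\ge0\). Thus all summands are nonnegative. If
\(\Phi(q)=0\), the second sum forces \(x_i=m\) for every \(i\). The first sum
is then \((\Lambda-\lambda)m\), so \(m=0\) and \(q=q^*\).
\end{proof}

\subsection{Global Convergence}

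The following statement comprises Theorems~3.3 and~3.7 of \citep{Subedi2026}.

\begin{theorem}
\label{thm:main}
Let \(\alpha,\beta>0\), \(\gamma\in\mathbb R\), \(c\ge0\), \(\mu_i>0\), and
\(0<\lambda<\Lambda\). Then \(G(K)=\lambda\) has exactly one root \(K^*>0\),
and the point \(q^*\) in \eqref{eq:qstar} is the only equilibrium of
\eqref{eq:ode}. Its coordinate \(q_i^*\) is positive exactly when
\(K^*<\theta_i\). Every reflected trajectory converges to \(q^*\) as
\(t\to\infty\).
\end{theorem}

\begin{proof}
A reflected trajectory is continuous and of locally bounded variation, so the
chain rule applies. The measure \(dy_i\) is carried by the times at which
\(q_i=0\), and at those times \(x_i\le0\). Hence
\begin{equation}
\label{eq:descent}
dV(q(t))=-\Phi(q(t))\,dt+\sum_ix_i\,dy_i(t)\le-\Phi(q(t))\,dt .
\end{equation}
So \(V(q(t))\) decreases to a limit \(v\ge0\). If \(v>0\), the trajectory stays
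in the compact set \(\{q\in C:v\le V(q)\le V(q(0))\}\), which excludes \(q^*\).
By Proposition~\ref{prop:identity}, the continuous function \(\Phi\) has a
positive minimum there, and \eqref{eq:descent} drives \(V\) below zero, which
is impossible. Thus \(v=0\), that is, \(q(t)\to q^*\).

Applied to constant trajectories, this shows that \(q^*\) is the only
equilibrium. By Proposition~\ref{prop:equilibrium}, every root of
\(G(K)=\lambda\) therefore equals \(W(q^*)/\lambda\). The description of the
positive coordinates is read off from \eqref{eq:qstar}.
\end{proof}

\begin{remark}
The other descriptions of \(q^*\) in \citep{Subedi2026} follow as well. It lies
on the boundary of \(C\) because some \(\delta_i\) is positive. The potential
\(H(q)=\sum_i\mu_i^{1-\beta}q_i+(\lambda/\alpha)\log W(q)\) has
\(\partial_iH=-F_i/\mu_i^\beta\), so
\((q-q^*)\cdot\nabla H(q)=\Phi(q)/\alpha\). Thus \(H\) increases strictly along
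every segment in \(C\) leaving \(q^*\), and \(q^*\) is its unique minimizer on
\(C\).
\end{remark}

\section{Convergence Rate and Direct CTMC Drift}
\label{sec:further}

This section is not needed for Theorem~\ref{thm:main}. It uses a quantitative
form of Proposition~\ref{prop:identity}. Put
\[
r:=\max_i|x_i|,
\qquad
S:=\sum_i\mu_i^\beta,
\qquad
\kappa:=\min\Bigl\{\max_i\delta_i,\ \lambda\min_ip_i^*\Bigr\}>0 .
\]

\begin{proposition}
\label{prop:lower}
Assume \(0<\lambda<\Lambda\). For all \(q\in C\),
\[
\Phi(q)\ge\frac{\kappa r^2}{9+3r}\ge\kappa\Bigl(\frac r3-1\Bigr).
\]
\end{proposition}

\begin{proof}
The function \(h(u):=u^2/(1+u)\) is increasing on \([0,\infty)\), where it
satisfies \(u-1\le h(u)\le u\). From \(e^{|u|}\ge1+|u|\) we get
\(\psi(u)\ge h(|u|)\) for all real \(u\). Choose \(j\) with \(|x_j|=r\) and
\(k\) with \(\delta_k\) maximal. Then \(x_k\ge0\) and
\[
r\le|x_j-m|+|x_k-m|+x_k .
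\]
One of these three numbers is at least \(r/3\). The corresponding term of
\eqref{eq:identity} is at least \(\kappa h(r/3)\), which gives both bounds.
\end{proof}

\subsection{Exponential Convergence}

\begin{corollary}
\label{cor:rate}
Assume \(0<\lambda<\Lambda\). For each \(v_0>0\) there is \(\eta>0\) such that
every reflected trajectory with \(V(q(0))\le v_0\) satisfies
\(V(q(t))\le e^{-\eta t}V(q(0))\) for all \(t\ge0\).
\end{corollary}

\begin{proof}
The trajectory stays in \(\{q\in C:V(q)\le v_0\}\). Let \(B\) be the maximum of
\(r\) on this set. Since
\(V=\frac1{2\alpha}\sum_i\mu_i^\beta x_i^2\le Sr^2/(2\alpha)\),
Proposition~\ref{prop:lower} gives \(\Phi\ge\eta V\) there, with
\(\eta:=2\alpha\kappa/\bigl(S(9+3B)\bigr)\). By \eqref{eq:descent},
\(e^{\eta t}V(q(t))\) is nonincreasing.
\end{proof}

No single \(\eta>0\) works for all \(v_0\), because
\(q_i(t)\ge q_i(0)-\mu_it\).

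\subsection{Weighted Quadratic Drift}

With Poisson arrivals and exponential services, the queue lengths form a CTMC
on \(\mathbb Z_+^N\). It jumps from \(Q\) to \(Q+e_i\) at rate
\(\lambda p_i(Q)\), and to \(Q-e_i\) at rate \(\mu_i\mathbf 1_{\{Q_i>0\}}\).
Let \(\mathcal L\) be its generator. Since
\(V(Q\pm e_i)-V(Q)=\pm x_i+\alpha/(2\mu_i^\beta)\),
\begin{equation}
\label{eq:generator}
(\mathcal LV)(Q)
=-\Phi(Q)+\sum_{i:\,Q_i=0}\mu_ix_i
+\frac\alpha2\sum_{i=1}^N
\frac{\lambda p_i(Q)+\mu_i\mathbf 1_{\{Q_i>0\}}}{\mu_i^\beta}.
\end{equation}
As in \eqref{eq:descent}, the boundary term is nonpositive.

\begin{corollary}
\label{cor:ctmc}
Assume \(0<\lambda<\Lambda\). There are \(\varepsilon>0\) and \(R<\infty\) such
that
\[
(\mathcal LV)(Q)\le-\varepsilon|Q|_1+R
\qquad\text{for all }Q\in\mathbb Z_+^N .
\]
The same holds, with other constants, for
\(V_0(Q):=\frac12\sum_iQ_i^2/\mu_i^\beta\). The CTMC is positive recurrent.
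\end{corollary}

\begin{proof}
The last term of \eqref{eq:generator} is at most
\(b:=\frac\alpha2\sum_i(\lambda+\mu_i)/\mu_i^\beta\). Also
\(|Q|_1\le|q^*|_1+Sr/\alpha\). Proposition~\ref{prop:lower} now gives the
inequality with \(\varepsilon=\alpha\kappa/(3S)\) and
\(R=b+\kappa+\varepsilon|q^*|_1\). The function \(V-\alpha V_0\) is affine and
the jump rates are bounded, so \(\mathcal L(V-\alpha V_0)\) is bounded. This
proves the claim for \(V_0\).

For recurrence we use Foster's criterion \citep{MeynTweedie1993}: an
irreducible nonexplosive chain on a countable set is positive recurrent if
there is a function \(V\ge0\) with finite sublevel sets such that
\(\mathcal LV\) is bounded above and \(\mathcal LV\le-1\) outside a finite set.
Our chain is nonexplosive because its rates are bounded, and irreducible
because all \(\lambda p_i(Q)\) and \(\mu_i\) are positive.
\end{proof}

\begin{remark}
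The inequality for \(V_0\) is Proposition~6.1 of \citep{Subedi2026}. It is
derived there by a separate entropy bound, although the closing discussion of
that paper treats its validity on the full lattice as unsettled. Here it holds
at every state and comes from the same identity as the deterministic theorem.
\end{remark}

\section{Discussion and Scope}
\label{sec:scope}

The convergence proof does not depend on the exponential form of the weights.
Suppose that each \(w_i\) is a continuous, positive, strictly decreasing
function of \(q_i\) alone and tends to zero at infinity. Put
\(\theta_i:=w_i(0)/\mu_i\), keep \(G\) and \(K^*\) as before, and define
\(q^*\), \(x_i\), and \(V\) by
\[
w_i(q_i^*)=\mu_i\min\{K^*,\theta_i\},
\qquad
x_i:=\log\frac{w_i(q_i^*)}{w_i(q_i)},
\qquad
V(q):=\sum_i\int_{q_i^*}^{q_i}\log\frac{w_i(q_i^*)}{w_i(s)}\,ds .
\]
Then \(x_i=\partial_iV\) has the sign of \(q_i-q_i^*\), and \eqref{eq:tilt}
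still holds. The function \(V\) is \(C^1\), is positive except at \(q^*\), and
has compact sublevel sets. The proofs of
Propositions~\ref{prop:equilibrium} and~\ref{prop:identity} and of
Theorem~\ref{thm:main} use nothing else. So for \(0<\lambda<\Lambda\) this
\(q^*\) is again the only equilibrium and attracts every reflected trajectory.

The results of Section~\ref{sec:further} are claimed only for the Reflected UAS
weights. Their constants are not optimized: \(\kappa\) involves the smallest
equilibrium routing probability, which can be very small when \(\alpha\) is
large. We make no claim that the reflected ODE is a scaling limit of the CTMC,
and none about the performance of the policy relative to other routing rules.

\end{document}
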